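# THE COST OF MONOTONICITY IN BAYESIAN ESTIMATION OF HAZARD RATE WITH LOG-CONCAVE PRIORS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A smooth Bayesian estimator of hazard rate can be made monotone by conditioning on the constraint. This is the reweighting of the posterior that moves it least in power divergence. We determine its cost when the constraint is true, for right-censored data on a compact interval. Let the log-hazard be nondecreasing, with Hölder smoothness $s\ge1$. Among all log-concave priors on nondecreasing log-hazards that do not depend on sample size, the best polynomial rate of posterior contraction, in root Kullback-Leibler loss, is $n^{-\sigma/(2\sigma+1)}$, where $\sigma+\sigma/(\sigma+1)=s$. Among those that are conditioned Gaussian priors, the equation becomes $\sigma+2\sigma/(2\sigma+1)=s$. Both rates are polynomially slower than that of a suitable Gaussian prior which ignores the constraint. For the conditioned cubic spline prior and $s=2$, no fixed hyperprior on the scale improves on the exponent $1/3$. We also treat log-concave monotone priors that depend on the sample size and on the data, under a weak support condition. If the true hazard is constant on some interval, then the posterior mean of the cumulative hazard is not root-$n$ consistent, and uniform credible bands around it have coverage tending to zero.

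KEYWORDS. Censored data, contraction rate, credible band, Gaussian process, increasing hazard rate, log-concave measure, power divergence, smoothing spline.

SHORT TITLE. Cost of monotonicity.

## 1. INTRODUCTION

Knowing that a hazard rate increases ought to make it easier to estimate. The maximum likelihood estimator of Grenander (1956) uses this knowledge, but it is a step function and gains nothing from smoothness. Gifford, Gijbels, Hall and Huang (published as Hall *et al.*, 2001) proposed starting from a good smoother and reweighting it as little as possible, in power divergence, until it becomes monotone. They found that nothing is lost asymptotically when the hazard has a positive derivative. Their bound is much weaker when the hazard has flat stretches, as in the exponential case. They also pointed to a second route, which they did not pursue: smoothing the log-hazard by inequality-constrained splines (Villalobos and Wahba, 1987).

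These two ideas meet in a method that has since become standard. A smoothing spline is a posterior mode under a Gaussian prior (Wahba, 1978). If weights are attached to the curves in the posterior, instead of to the data values, then the minimum-divergence solution is the posterior conditioned on monotonicity. Exact and approximate forms of this construction are developed by Riihimäki and Vehtari (2010), Maatouk and Bay (2017), López-Lopera *et al.* (2018) and Jensen (2026), among others.

We show that this kind of reweighting has a cost which no fixed Gaussian prior avoids, and we find the exact exponent. We do the same for the much larger class of log-concave priors on monotone curves. For example, with two derivatives an unconstrained Gaussian prior can attain the rate $n^{-2/5}$. The best log-concave monotone prior performs as though there were only $\sqrt2$ derivatives. The conditioned cubic spline prior, whatever fixed hyperprior is put on its scale, performs as though there were at most one.

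A second failure persists when the prior is tuned to the sample. Under a weak support condition, any flat stretch of the hazard destroys root-$n$ consistency for the cumulative hazard, although the posterior spread remains of order at most $n^{-1/2}$. Credible bands therefore miss the truth with probability tending to one. In contrast, Bernstein-von Mises theorems hold for suitable unconstrained priors (Castillo and van der Pas, 2021).

Difficulties at flat stretches have been noticed before. Neelon and Dunson (2004) put prior atoms on zero slopes in order to accommodate them. The closest work is that of Zhou *et al.* (2024). They showed that marginals of certain high-dimensional truncated normal distributions put little mass near the origin, connected this with bias at flat parts of a regression curve, and proposed a shrinkage remedy. Lower bounds for unconstrained Gaussian priors were given by Castillo (2008) and, over spatially inhomogeneous classes, by Agapiou and Wang (2024). On the Hölder classes used here, unconstrained Gaussian priors can be optimal (van der Vaart and van Zanten, 2008). We know of no earlier determination of the best rate over all conditioned Gaussian priors, or over all log-concave monotone priors.

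Our results concern weights on curves. They make no assertion about the data-weighted kernel estimator of Hall *et al.* (2001).

## 2. METHODOLOGY

*2.1. Model.* Let $X_1,\ldots,X_n$ be independent lifetimes with hazard rate $\lambda=e^\eta$, where $\eta\in C[0,1]$, and put $\Lambda(x)=\int_0^x\lambda$. The lifetimes are censored by independent and identically distributed times $C_i\le1$. These are independent of the lifetimes and have a fixed distribution with $P(C_i=1)>0$. The data $\mathcal X$ consist of $T_i=\min(X_i,C_i)$ and the indicators of $X_i\le C_i$.

Write $N(x)$ for the number of failures observed by time $x$, and $Y(x)$ for the number of $i$ with $T_i\ge x$. The log-likelihood is

$$\ell(\eta)=\int_0^1\eta\,dN-\int_0^1Ye^\eta\,dx .$$

A prior $\Pi$ is a Borel probability measure on $C[0,1]$. The posterior $\Pi(\cdot\,|\mathcal X)$ has density proportional to $e^\ell$ with respect to $\Pi$. True values carry the subscript 0.

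*2.2. Monotonisation by reweighting.* Let $\mathcal M$ be the cone of nondecreasing functions in $C[0,1]$, and let $P$ be a distribution on curves with $P(\mathcal M)>0$. For $0<\rho<1$, consider probability densities $w$ with respect to $P$ that vanish off $\mathcal M$. By Jensen's inequality, the power divergence

$$\frac1{\rho(1-\rho)}\Big(1-\int w^\rho\,dP\Big)$$

is least when $w$ is constant on $\mathcal M$. The solution is thus $P(\cdot\,|\mathcal M)$, for every such $\rho$. Conditioning a posterior on $\mathcal M$ is the same as conditioning the prior.

A *conditioned Gaussian prior* is a measure $\gamma(\cdot\,|\mathcal M)$, where $\gamma$ is any Gaussian measure on $C[0,1]$, with any mean, such that $\gamma(\mathcal M)>0$. A prior is *log-concave* if

$$\Pi\{(1-t)\mathcal A+t\mathcal B\}\ge\Pi(\mathcal A)^{1-t}\,\Pi(\mathcal B)^t \tag{2.1}$$

for all compact $\mathcal A,\mathcal B$ and $0<t<1$. Gaussian measures are log-concave, as are the laws of convergent series whose coefficients are independent with log-concave densities. Conditioning on a convex set preserves the property. See Borell (1974).

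*2.3. Measures of performance.* Put $\chi(v)=e^v-1-v$. The Kullback-Leibler divergence for one observation is

$$K(\eta)=\int_0^1P(T_1\ge x)\,\lambda_0(x)\,\chi\{\eta(x)-\eta_0(x)\}\,dx .$$

It is comparable to $\|\eta-\eta_0\|_2^2$ when $\eta$ ranges over a bounded set. We say that a prior has *index* $\sigma>0$ at $\eta_0$ if, whenever $R_n\to\infty$,

$$\Pi\big\{K>R_n\,n^{-2\sigma/(2\sigma+1)}\,\big|\,\mathcal X\big\}\to0\quad\text{in probability}.$$

Thus index $\sigma$ means the usual optimal rate for a curve with $\sigma$ derivatives.

For $s\ge1$, let $\mathcal F_s$ be the set of $\eta_0\in\mathcal M$ whose derivative of order $q=\lceil s\rceil-1$ is Hölder continuous with exponent $s-q$. A prior has index $\sigma$ *on* $\mathcal F_s$ if it has that index at each member. No uniformity is required.

The Bayes estimator of the cumulative hazard is $\bar\Lambda=E(\Lambda|\mathcal X)$. For $0<\beta<1$, the uniform credible band is $\bar\Lambda\pm\hat r$, where $\hat r$ is the posterior $(1-\beta)$-quantile of $\|\Lambda-\bar\Lambda\|_\infty$.

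## 3. EXAMPLES

*Example 1. Spline and Matérn priors.* Say that a centred Gaussian measure has *order* $m$ if its reproducing kernel Hilbert space is the Sobolev space $H^m[0,1]$, with an equivalent norm. A Matérn process with smoothness parameter $m-\frac12$ has order $m$. The cubic spline prior, of order 2, is the law of

$$W(x)=Z_0+Z_1x+\int_0^xB(u)\,du ,$$

where $Z_0,Z_1$ are standard Normal, $B$ is Brownian motion, and all three are independent. In practice one uses $\tau W$, with the scale $\tau$ acting as a smoothing parameter.

*Example 2. Ordered coefficients.* Take $J_n$ independent standard Normal variables, condition them to be in increasing order, and interpolate them linearly at equally spaced knots in $[0,1]$. This is a conditioned Gaussian prior that depends on $n$.

*Example 3. Multilevel series.* Fix an integer $r>s+2$. Let $B_{lj}$ be the $2^l+r-1$ B-splines of order $r$ on $[0,1]$ with simple knots at the multiples of $2^{-l}$, normalised to sum to 1. For $p=1$ or 2 and $\alpha>0$, put

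$$W=\sum_{l\ge0}2^{-l\alpha}\sum_jZ_{lj}B_{lj}, \tag{3.1}$$

where the $Z_{lj}$ are independent with density proportional to $\exp(-|z|^p)$. The series converges almost surely in $C[0,1]$, and in $C^1[0,1]$ if $\alpha>1$. Unconstrained priors with coefficients of this type were studied by Agapiou, Dashti and Helin (2021).

## 4. THEORETICAL PROPERTIES

We begin with priors that do not depend on $n$. Let $\mathcal P_1$ be the class of log-concave priors concentrated on $\mathcal M$, and let $\mathcal P_2\subset\mathcal P_1$ be the class of conditioned Gaussian priors. For $p=1,2$, define $\sigma_p$ to be the positive solution of

$$\sigma+\frac{p\sigma}{p\sigma+1}=s . \tag{4.1}$$

Explicitly,

$$\sigma_1=\tfrac12\big\{s-2+(s^2+4)^{1/2}\big\},\qquad \sigma_2=\tfrac14\big[2s-3+\{(2s-1)^2+8\}^{1/2}\big],$$

and $s-1<\sigma_2<\sigma_1<s$.

**Theorem 4.1.** *Assume the model of section 2.1, and let $s\ge1$ and $p\in\{1,2\}$.*

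(a) *If a prior in $\mathcal P_p$ has index $\sigma$ on $\mathcal F_s$, then $\sigma\le\sigma_p$.*

(b) *The law of (3.1) with $\alpha=\sigma_p+1$, conditioned on $\mathcal M$, belongs to $\mathcal P_p$ and has index $\sigma_p$ on $\mathcal F_s$.*

(c) *The unconditioned law of (3.1) with $p=2$ and $\alpha=s$ has index $s$ on $\mathcal F_s$.*

Part (c) is of a familiar kind, and is included to allow comparison under the same loss.

**Remark 4.1:** *Size of the loss.* The best exponents $\sigma/(2\sigma+1)$ are as follows.

| $s$ | Unconstrained | Log-concave monotone | Conditioned Gaussian |
|---|---|---|---|
| 1 | 0.333 | 0.276 | 0.250 |
| 2 | 0.400 | 0.369 | 0.360 |
| 3 | 0.429 | 0.411 | 0.407 |

Part (a) says that any larger exponent fails at some fixed $\eta_0\in\mathcal F_s$, along a sequence of sample sizes. It does not apply to priors that vary with $n$, or to mixtures that are not log-concave.

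**Remark 4.2:** *Source of the loss.* A monotone curve close to a constant has small total variation away from the endpoints. To do well at the exponential distribution, a prior must therefore give substantial mass to small balls in variation norm. Log-concavity then prevents it from giving enough mass to all curves of smoothness $s$.

The loss can be avoided by moving the posterior curves instead of reweighting them, as in the projection method of Lin and Dunson (2014). For instance, increasing rearrangement cannot increase $\int\chi(\eta-\eta_0)$ when $\eta_0\in\mathcal M$; see Chernozhukov, Fernández-Val and Galichon (2009). Rearranged draws from the posterior in (c) therefore keep its rate.

Next we ask whether a hyperprior on the smoothing parameter repairs the priors of Example 1.

**Theorem 4.2.** *Let $s\ge1$, and let $\gamma$ be a centred Gaussian measure of order $m>3/2$ with $\gamma(\mathcal M)>0$. Let $\Pi$ be the law of $\tau W$, where $W\sim\gamma(\cdot\,|\mathcal M)$ and, independently, $\tau$ has any distribution on $(0,\infty)$ not depending on $n$. If $\Pi$ has index $\sigma$ on $\mathcal F_s$, then*

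$$\sigma\le s\,(m-1)/m .$$

**Remark 4.3:** *Cubic splines.* When $m=s=2$ the exponent is at most $1/3$, which is the exponent of Grenander-type estimators that use no smoothness. With $\tau=1$ the effect is visible in the interior of the interval, along the full sequence of sample sizes. For exponential lifetimes and every positive sequence $\delta_n\to0$, the conditioned cubic spline prior gives

$$\Pi\big\{\eta(\tfrac38)-\eta(\tfrac18)\le\delta_nn^{-1/4}\,\big|\,\mathcal X\big\}\to0\quad\text{in probability}. \tag{4.2}$$

**Remark 4.4:** *Regression.* The proofs of Theorems 4.1(a) and 4.2 involve the data only through Lemma 1 of the Appendix. That lemma holds, with the same proof, in regression with uniform random design and Normal errors of known variance. Both lower bounds therefore hold in that model, where $K$ is a multiple of the squared $L_2$ error.

Our last result allows the prior $\Pi_n$ to depend on $n$ and on the data. We require that $\Pi_n$ be log-concave and concentrated on $\mathcal M$, and that for each $\xi\in\mathcal M$ and $\delta>0$,

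$$n^{-1/2}\log\Pi_n\big(\|\eta-\xi\|_\infty\le\delta\big)\to0\quad\text{in probability}. \tag{4.3}$$

These requirements will be referred to as (C).

**Theorem 4.3.** *Assume* (C), *and let $\eta_0\in\mathcal M$ be constant on an interval of positive length. Then:*

(a) *for each $R>0$, $\ \Pi_n\big(\|\Lambda-\Lambda_0\|_\infty\le Rn^{-1/2}\,\big|\,\mathcal X\big)\to0$ in probability;*

(b) *$n^{1/2}\|\bar\Lambda-\Lambda_0\|_\infty\to\infty$ in probability;*

(c) *for each $0<\beta<1$ and $A\ge1$, the probability that the band $\bar\Lambda\pm A\hat r$ contains $\Lambda_0$ tends to 0.*

**Remark 4.5:** *Scope.* Condition (4.3) holds for every fixed prior whose support is $\mathcal M$.

For the conditioned cubic spline prior with scale $\tau_n$, the logarithm in (4.3) is $O(\tau_n^2+\tau_n^{-2})$. To see this, approximate $\xi$ by a smooth curve with positive derivative, and use (R$_2$) below with the Brownian small-ball bound. So any choice with $n^{-1/4}\ll\tau_n\ll n^{1/4}$ is covered, whether or not it is data-driven.

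In Example 2 with $J_n\to\infty$, the logarithm is $O(J_n)$, since sorting does not increase uniform distance from an increasing sequence. Hence $J_n=o(n^{1/2})$ suffices.

Priors with atoms at zero slopes, and general scale mixtures, need not be log-concave. The theorem shows that, under (4.3), some such departure from log-concavity is necessary for root-$n$ contraction.

**Remark 4.6:** *Strictly increasing hazards.* For fixed $n$, coverage probability is continuous in $\eta_0$. The infimum of coverage over strictly increasing log-hazards in any uniform neighbourhood of a constant therefore also tends to 0.

## APPENDIX: *Proofs*

*A.1. Preliminaries.* The letters $c,C$ denote positive constants that may change from line to line. Put $v=\eta-\eta_0$ and $L=\exp\{\ell(\eta)-\ell(\eta_0)\}$, and let $M(x)=N(x)-\int_0^xY\lambda_0$ be the counting process martingale. Then $EL=1$, $E\log L=-nK$, and

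$$\log L=\int v\,dM-\int Y\lambda_0\,\chi(v),\qquad E\Big(\int g\,dM\Big)^2\le Cn\|g\|_2^2 . \tag{A.1}$$

Since $E(\log L)_+\le1$, we have $E(\log L)_-\le nK+1$. Apply Jensen's inequality to a nonrandom prior restricted to $\{K\le\epsilon^2\}$, and then Markov's inequality. With probability at least $1-\delta$,

$$\int L\,d\Pi\ge\Pi(K\le\epsilon^2)\exp\{-(n\epsilon^2+1)/\delta\}. \tag{A.2}$$

We shall use four known results.

(R$_1$) *Prékopa-Leindler inequality.* Let $\Pi$ be log-concave. If nonnegative Borel functions satisfy $h\{(1-t)\eta+t\xi\}\ge f(\eta)^{1-t}g(\xi)^t$ for all $\eta,\xi$, then $\int h\,d\Pi\ge(\int f\,d\Pi)^{1-t}(\int g\,d\Pi)^t$. This follows from (2.1), applied to level sets, and the one-dimensional inequality.

(R$_2$) *Gaussian inequalities* (see Bogachev, 1998). Let $\gamma_0$ be a centred Gaussian measure with reproducing kernel Hilbert space $\mathbb H$. If $\mathcal S$ is closed, convex and symmetric, then $\gamma_0(\mathcal S+g)\le\gamma_0(\mathcal S)$ for every $g$, and

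$$\gamma_0(\mathcal S+h)\ge e^{-\|h\|_{\mathbb H}^2/2}\,\gamma_0(\mathcal S)\quad\text{for }h\in\mathbb H .$$

If $\mathcal D$ is closed and convex, then $\gamma_0(\mathcal D)\le\exp(-\frac12\inf_{h\in\mathcal D\cap\mathbb H}\|h\|_{\mathbb H}^2)$. This last bound is the Gaussian large deviation bound combined with $\gamma_0(\mathcal D)^j\le\gamma_0(j^{1/2}\mathcal D)$, which comes from averaging $j$ independent copies.

(R$_3$) *Monotone approximation* (DeVore, 1977). If $\eta_0\in\mathcal F_s$, then for each $l$ there is a nondecreasing $g_l$ in the span of the level-$l$ B-splines of Example 3 with $\|g_l-\eta_0\|_\infty\le C2^{-ls}$.

(R$_4$) *Entropy* (Birman and Solomjak, 1967). A subset of the ball of radius $R\ge\epsilon$ in $H^m[0,1]$ that is $\epsilon$-separated in $L_1$ has at most $\exp\{C(R/\epsilon)^{1/m}\}$ elements.

We also need a family of oscillating functions. Fix a smooth $\psi$ with compact support in $(0,1)$, $\int\psi=0$ and $\|\psi\|_\infty=1$. Divide a given interval $I$ into $k$ equal cells, and let $\psi_j$ be $\psi$ transferred to the $j$th cell, with the same height. For $\omega\in\{0,1\}^k$ put $\psi_\omega=\sum_j\omega_j\psi_j$, and define the seminorm $|g|_k=\sum_j|\int g\psi_j|$. Let $V_I$ denote total variation on $I$. Because each $\psi_j$ integrates to zero,

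$$|g|_k\le\min\{\|g\|_1,\ V_I(g)/k\}. \tag{A.3}$$

By the Varshamov-Gilbert bound, for large $k$ there is a set $\Omega_k$ of at least $e^{ck}$ vectors, any two of which differ in at least $k/8$ places. Hence, for a constant $c_0>0$,

$$|\psi_\omega-\psi_{\omega'}|_k\ge c_0\quad\text{for distinct }\omega,\omega'\in\Omega_k . \tag{A.4}$$

*A.2. Contraction forces prior mass.* The first lemma is a converse, for fixed priors, to the prior mass condition of Ghosal, Ghosh and van der Vaart (2000). It iterates, over sample sizes, the comparison of prior masses used by Castillo (2008).

**Lemma 1.** *If a fixed prior has index $\sigma$ at $\eta_0$, then for some $C$ and all $0<\epsilon\le1$,*

$$\Pi(\|\eta-\eta_0\|_1\le\epsilon)\ge\exp(-C\epsilon^{-1/\sigma}). \tag{A.5}$$

*Proof.* There is an $R$ such that, with $\epsilon_n=Rn^{-\sigma/(2\sigma+1)}$, the event $\Pi(K\le\epsilon_n^2|\mathcal X)\ge\frac12$ has probability at least $\frac34$ for all large $n$. Otherwise a slowly diverging $R_n$ would contradict the definition of the index. In particular $\Pi(K\le\epsilon_n^2)>0$ for large $n$.

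By Markov's inequality, $\int_{K\le\epsilon_n^2}L\,d\Pi\le8\,\Pi(K\le\epsilon_n^2)$ with probability at least $\frac78$. Also (A.2) holds with $\epsilon=2\epsilon_n$ and $\delta=\frac18$. These three events intersect, and so for large $n$,

$$\Pi(K\le\epsilon_n^2)\ge\exp\{-Cn^{1/(2\sigma+1)}\}\,\Pi(K\le4\epsilon_n^2).$$

Now $\epsilon_{n/2}\le2\epsilon_n$. Iterating along $n=2^j$ and summing a geometric series gives

$$\Pi(K\le\epsilon_n^2)\ge\exp\{-Cn^{1/(2\sigma+1)}\}$$

along that sequence. By monotonicity, $\Pi(K\le\epsilon^2)\ge\exp(-C\epsilon^{-1/\sigma})$ for all $\epsilon\le1$. Finally, $\chi(v)\ge c\min(v^2,|v|)$ implies $\|v\|_1\le C(K^{1/2}+K)$, and (A.5) follows. ∎

**Lemma 2.** *Let a fixed prior have index $\sigma$ on $\mathcal F_s$, and take $I=[\frac58,\frac78]$. There are constants $c,C$ such that, for all large $k$ and with $\epsilon=ck^{-s}$, there exist functions $\eta_\omega$, $\omega\in\Omega_k$, which vanish on $[0,\frac12]$ and satisfy*

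$$|\eta_\omega-\eta_{\omega'}|_k\ge4\epsilon\quad(\omega\ne\omega'),\qquad \Pi(\|\eta-\eta_\omega\|_1\le\epsilon)\ge\exp(-C\epsilon^{-1/\sigma}).$$

*Proof.* Let $\mathcal K$ consist of the members of $\mathcal F_s$ that vanish on $[0,\frac12]$ and have Hölder norm at most 1. It is convex, and compact in $C[0,1]$. For each integer $C$, the set of $\eta_0\in\mathcal K$ satisfying (A.5) for all $\epsilon\le1$ is closed, since the mass of a closed ball is upper semicontinuous in its centre. By Lemma 1 these sets cover $\mathcal K$.

By Baire's theorem one of the sets has a relative interior point $\eta_1$. That set contains $(1-b)\eta_1+b\mathcal K$ for some $b>0$.

Choose $g\in\mathcal K$ with norm at most $\frac12$ and with derivative bounded away from zero on $I$. Since $s\ge1$, there is a $c_1>0$ such that $g+c_1k^{-s}\psi_\omega\in\mathcal K$ for all $k$ and $\omega$. Take

$$\eta_\omega=(1-b)\eta_1+b(g+c_1k^{-s}\psi_\omega),\qquad \epsilon=\tfrac14bc_0c_1k^{-s},$$

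and apply (A.4). ∎

*A.3. Proof of Theorem 4.1(a).* We may assume $\sigma>s-1$. Take $I$, $\epsilon$ and $\eta_\omega$ from Lemma 2. For a large constant $A$, put

$$u=Ak^{-\sigma},\qquad t=2u/(k\epsilon),\qquad \mathcal S=\{g:V_I(g)\le u\}.$$

Then $t$ is of order $k^{s-\sigma-1}$, so $t<1$ for large $k$. Each $\eta\in\mathcal M$ satisfies $V_I(\eta)\le8\|\eta\|_1$. Lemma 1, applied at $\eta_0=0$, therefore gives

$$\Pi(\mathcal S)\ge\exp(-CA^{-1/\sigma}k), \tag{A.6}$$

with $C$ not depending on $A$. By Lemma 2, the sets

$$\mathcal E_\omega=\{g:|g-t\eta_\omega|_k\le\tfrac32t\epsilon\},\qquad\omega\in\Omega_k,$$

are disjoint. We bound their masses from below.

Suppose first that $p=1$, and let $\mathcal B_\omega=\{\|\eta-\eta_\omega\|_1\le\epsilon\}$. Since $u/k=t\epsilon/2$, (A.3) shows that $(1-t)\mathcal S+t\mathcal B_\omega\subset\mathcal E_\omega$. By log-concavity,

$$\Pi(\mathcal E_\omega)\ge\exp(-CA^{-1/\sigma}k-Ct\epsilon^{-1/\sigma}).$$

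Suppose next that $p=2$, so that $\Pi=\gamma(\cdot\,|\mathcal M)$. Let $\mu$ be the mean of $\gamma$, and $\gamma_0$ its centred version. We have $\gamma\ge\gamma(\mathcal M)\Pi$, so by the first inequality of (R$_2$), (A.6) also holds for $\gamma_0(\mathcal S)$. By the last inequality of (R$_2$) there are $h_\omega\in\mathbb H$ with

$$\|\mu+h_\omega-\eta_\omega\|_1\le\epsilon,\qquad\|h_\omega\|_{\mathbb H}^2\le C\epsilon^{-1/\sigma}.$$

Then $\mathcal S+th_\omega\subset\mathcal E_\omega-t\mu$, and the second inequality of (R$_2$) gives

$$\gamma_0(\mathcal E_\omega-t\mu)\ge\exp(-CA^{-1/\sigma}k-Ct^2\epsilon^{-1/\sigma}).$$

In either case, at least $e^{ck}$ disjoint sets have total mass at most 1. Hence

$$ck\le CA^{-1/\sigma}k+Ct^p\epsilon^{-1/\sigma}.$$

Fix $A$ so large that the first term on the right is at most $ck/2$, and let $k\to\infty$. Comparing exponents gives $1\le p(s-\sigma-1)+s/\sigma$, which rearranges to $\sigma+p\sigma/(p\sigma+1)\le s$. The left side is increasing in $\sigma$, so $\sigma\le\sigma_p$. ∎

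*A.4. Proof of Theorem 4.1(b) and (c).* For (b), put $\sigma=\sigma_p$ and $\epsilon=n^{-\sigma/(2\sigma+1)}$. Choose integers $l_0,l_1$ with $2^{l_0}\asymp\epsilon^{-1/s}$ and $k=2^{l_1}\asymp\epsilon^{-1/\sigma}\asymp n\epsilon^2$. We use two standard properties of B-splines: $\|\sum_ja_jB_{lj}\|_\infty\asymp\max_j|a_j|$, and the derivative of this sum is bounded by $C2^l\max_j|a_j|$.

*Step 1: prior mass.* With $g_l$ as in (R$_3$), put $g(x)=g_{l_0}(x)+C_1\epsilon x$. Writing $g_{l_0}=g_0+\sum_{l=1}^{l_0}(g_l-g_{l-1})$ expresses $g$ in the form (3.1). Its coefficients $z_{lj}$ vanish for $l>l_0$, and otherwise satisfy $|z_{lj}|\le C2^{l(\sigma+1-s)}$. By (4.1), $1+p(\sigma+1-s)=s/\sigma$. Therefore

$$\sum_{l,j}|z_{lj}|^p\le C2^{l_0s/\sigma}\le Ck .$$

Consider the event that, for all $l$ and $j$,

$$|Z_{lj}-z_{lj}|\le b_l=2^{(l-l_1)\sigma-|l-l_1|\sigma/2}.$$

On this event,

$$\|W-g\|_\infty+\|W'-g'\|_\infty\le C\sum_l2^{-l\sigma}b_l\le C_1\epsilon,$$

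provided $C_1$ was chosen large enough. Then $W\in\mathcal M$ and $K(W)\le C\epsilon^2$.

For both values of $p$ we have $P(|Z-z|\le b)\ge e^{-|z|^p}P(|Z|\le b)$. Moreover, $-\log P(|Z|\le b_l)$ is at most $C(l_1-l+1)$ for $l\le l_1$, and at most $Ce^{-b_l}$ for $l>l_1$. Summing over the $O(2^l)$ coefficients at each level shows that the event has probability at least $e^{-Ck}$. Hence $P(W\in\mathcal M)>0$, and by (A.2),

$$\int L\,d\Pi\ge\exp\{-O_P(k)\}. \tag{A.7}$$

*Step 2: the likelihood.* Let $\phi_1,\ldots,\phi_{rk}$ be the orthonormal Legendre basis for piecewise polynomials of degree less than $r$ on $k$ equal cells of $[0,1]$. Let $Qg$ be the residual of $g$ after orthogonal projection onto their span, and put $\zeta=\sum_i\phi_i\int\phi_i\,dM$. Then

$$\int v\,dM=\int v\zeta+\int Q\eta\,dM-\int Q\eta_0\,dM .$$

By (A.1), $\|\zeta\|_2^2=O_P(nk)$, and the last integral is $O_P(n^{1/2}k^{-s})=O_P(k^{1/2})$.

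Each $\int\phi_i\,dM$ is a sum of $n$ independent centred terms, bounded by $Ck^{1/2}$ and with bounded variances. Since $n/k$ grows polynomially, Bernstein's inequality gives $\|\zeta\|_\infty=o_P(n)$. So for some $c_2>0$, with probability tending to 1, we have $Y\lambda_0\ge2c_2n$ and $|\zeta|\le c_2n$ throughout $[0,1]$.

For $y\ge-1$,

$$\sup_v\{vy-\chi(v)\}=(1+y)\log(1+y)-y\le y^2 .$$

Thus $v\zeta\le c_2n\chi(v)+\zeta^2/(c_2n)$. Substituting in (A.1), we obtain

$$\log L\le-cnK(\eta)+\int Q\eta\,dM+O_P(k), \tag{A.8}$$

where the remainder does not depend on $\eta$.

*Step 3: integration over the prior.* Since $QB_{lj}=0$ for $l\le l_1$,

$$\int QW\,dM=\sum_{l>l_1}\sum_ja_{lj}Z_{lj},\qquad a_{lj}=2^{-l\alpha}\int QB_{lj}\,dM .$$

By (A.1), $E\sum a_{lj}^2\le Cnk^{-2\alpha}\le C/k\to0$. Also $Ee^{aZ}\le e^{2a^2}$ for $|a|\le\frac12$. Conditioning on $\mathcal M$ multiplies the prior by at most a constant, so $\int\exp(\int Q\eta\,dM)\,d\Pi=O_P(1)$. With (A.7) and (A.8), this gives

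$$\Pi(K>R_n\epsilon^2|\mathcal X)\le\exp\{-cR_nk+O_P(k)\},$$

which tends to 0 in probability. This proves (b).

For (c), repeat the argument with $\sigma=\alpha=s$, $l_0=l_1$ and $g=g_{l_0}$. Now $|z_{lj}|\le C$, and Step 1 needs only $\|W-g\|_\infty\le\sum_l2^{-ls}b_l\le C\epsilon$. Step 2 is unchanged. In Step 3 we have $\sum a_{lj}^2=O_P(k)$, and the Gaussian moment generating function bounds the integral by $\exp\{O_P(k)\}$, which suffices. ∎

*A.5. Proof of Theorem 4.2 and of (4.2).* Let $I_0=[\frac18,\frac38]$, and construct the functions $\psi_\omega$ on $I_0$. By (A.3) and (A.4), the translates of $\{V_{I_0}\le u\}$ by $3u(c_0k)^{-1}\psi_\omega$, $\omega\in\Omega_k$, are disjoint. Since $\|\psi_\omega\|_{H^m}\le Ck^m$, (R$_2$) yields

$$\gamma(V_{I_0}\le u)\le\exp(-ck+Cu^2k^{2m-2}).$$

Take $k$ to be the integer part of a small multiple of $u^{-2/(2m-3)}$. Then, for all sufficiently small $u$,

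$$\gamma(V_{I_0}\le u)\le\exp\{-cu^{-2/(2m-3)}\}. \tag{A.9}$$

Now take $k$, $\epsilon$ and $\eta_\omega$ from Lemma 2. For each $\omega$ there is a value of $\tau$ for which

$$\gamma\big(W\in\mathcal M,\ \|\tau W-\eta_\omega\|_1\le\epsilon\big)\ge\exp(-C\epsilon^{-1/\sigma}).$$

Because $\eta_\omega$ vanishes on $[0,\frac12]$, this event implies $V_{I_0}(W)\le8\epsilon/\tau$. Either $\tau\le C\epsilon$, or (A.9) applies with $u=8\epsilon/\tau$. In both cases,

$$\tau\le C\epsilon^{1-(m-3/2)/\sigma}.$$

The last inequality of (R$_2$) now supplies functions $h_\omega$ with

$$\|h_\omega-\eta_\omega\|_1\le\epsilon,\qquad\|h_\omega\|_{H^m}\le C\tau\epsilon^{-1/(2\sigma)}\le C\epsilon^{1-(m-1)/\sigma}.$$

There are at least $e^{ck}$ of them, and they are $2\epsilon$-separated in $L_1$. By (R$_4$), $k\le C\epsilon^{-(m-1)/(m\sigma)}$. Since $k\asymp\epsilon^{-1/s}$, the theorem follows.

For (4.2), take $\epsilon=n^{-1/4}$. The event

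$$|Z_0-\eta_0|\le\epsilon,\qquad\epsilon\le Z_1\le2\epsilon,\qquad\|B\|_\infty\le\epsilon$$

has probability at least $\exp(-C\epsilon^{-2})$, by the Brownian small-ball bound. It implies $W\in\mathcal M$ and $K(W)\le C\epsilon^2$. So $\int L\,d\Pi\ge\exp\{-O_P(n^{1/2})\}$, by (A.2). By (A.9), the event in (4.2) has prior mass at most $C\exp(-cn^{1/2}/\delta_n^2)$. Markov's inequality and $EL=1$ complete the proof. ∎

*A.6. Proof of Theorem 4.3.* We work on the event that $Y(1)\ge cn$ and every observed failure occurs before time 1. Its probability tends to 1. If $x^*$ is the last observed failure time, then for $\eta\in\mathcal M$ and $b>0$,

$$\int\eta\,dN-b\int Ye^\eta\le N(1)\,\eta(x^*)-b\,Y(1)(1-x^*)e^{\eta(x^*)}. \tag{A.10}$$

The right side is bounded above as $\eta$ varies. (If there are no failures, the left side is negative.) In particular the posterior is well defined for every prior on $\mathcal M$.

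For part (a), we displace the set in question in many different directions. The displaced sets are disjoint, and each has posterior mass comparable to at least that of the original.

*Step 1: consequences of root-$n$ accuracy.* Let $\mathcal A=\{\eta\in\mathcal M:\|\Lambda-\Lambda_0\|_\infty\le Rn^{-1/2}\}$ and $d=2Rn^{-1/2}$. For $\eta\in\mathcal A$ and $0\le x'<x<x''\le1$, comparison of $\lambda(x)$ with its averages on either side gives

$$\lambda_0(x')-\frac d{x-x'}\le\lambda(x)\le\lambda_0(x'')+\frac d{x''-x}. \tag{A.11}$$

Let $I$ be the middle third of the interval on which $\eta_0$ is constant. By (A.11) there is a constant $C_2$ such that $V_I(\eta)\le C_2n^{-1/2}$ on $\mathcal A$, for large $n$. Put $t=4C_2n^{-1/2}$.

*Step 2: displacement costs little likelihood.* We claim that there is a random variable $G_n=O_P(1)$ such that

$$\ell\{(1-t)\eta+t\xi\}\ge\ell(\eta)-G_n \tag{A.12}$$

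for all $\eta\in\mathcal A$ and all $\xi\in\mathcal M$ with $\|\xi\|_\infty\le2$. With $u=\xi-\eta$, the change in log-likelihood is

$$t\int u\,dN-\int Y\lambda\,(e^{tu}-1).$$

Let $\delta=2d/\lambda_0(0)$ and $I_n=[\delta,1-\delta]$. By (A.11) and monotonicity, both $|u|$ and the total variation of $u$ are bounded on $I_n$ by a constant. The contribution from $I_n$ is therefore

$$t\int_{I_n}u\,dM-t\int_{I_n}uY\,d(\Lambda-\Lambda_0)+O(nt^2).$$

Integration by parts bounds the first term in absolute value by $Ct\|M\|_\infty$, which is $O_P(1)$ by Doob's inequality. It bounds the second by $Ctn\|\Lambda-\Lambda_0\|_\infty=O(1)$.

Outside $I_n$, convexity gives $\lambda(e^{tu}-1)\le te^\xi\le te^2$. The second integral over that region is thus at most $2\delta nte^2=O(1)$. For the first integral, (A.11) gives $u\ge-w$, where

$$w(x)=2+\big|\log\{\lambda_0(1)+d/(1-x)\}\big| .$$

The integral of $w$ outside $I_n$ is $O(n^{-1/2})$, so $t\int_{I_n^c}w\,dN$ has bounded expectation. None of these bounds depends on $\eta$ or $\xi$, and (A.12) follows.

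*Step 3: proof of (a).* Fix an integer $J$, and divide $I$ into equal intervals $I_1,\ldots,I_J$. Let $\xi_j$ equal 0 to the left of $I_j$, equal 1 to its right, and be linear on $I_j$. Define

$$\mathcal B_j=\{\xi\in\mathcal M:\|\xi-\xi_j\|_\infty\le\tfrac18\},$$

$$\mathcal A_j=\{g\in\mathcal M:V_{I_j}(g)>t/2,\ \ V_{I_i}(g)\le t/2\text{ for all }i\ne j\}.$$

The sets $\mathcal A_j$ are disjoint. If $\eta\in\mathcal A$ and $\xi\in\mathcal B_j$, then $(1-t)\eta+t\xi$ rises by at least $3t/4$ across $I_j$, and by at most $t/4+t/4$ across each other $I_i$. So it lies in $\mathcal A_j$.

By (A.12), we may apply (R$_1$) with

$$f=e^{\ell/(1-t)}1_{\mathcal A},\qquad g=1_{\mathcal B_j},\qquad h=e^{\ell+G_n}1_{\mathcal A_j}.$$

Jensen's inequality gives $(\int f\,d\Pi_n)^{1-t}\ge\int_{\mathcal A}e^\ell\,d\Pi_n$. Hence

$$\Pi_n(\mathcal A_j|\mathcal X)\ge e^{-G_n}\,\Pi_n(\mathcal B_j)^t\,\Pi_n(\mathcal A|\mathcal X).$$

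Summing over $j$, we obtain

$$\Pi_n(\mathcal A|\mathcal X)\le e^{G_n}\Big/\sum_{j=1}^J\Pi_n(\mathcal B_j)^t .$$

This holds for each dataset separately, so the prior may depend on the data. By (4.3) the denominator tends to $J$ in probability. Since $G_n$ does not depend on $J$, and $J$ is arbitrary, (a) follows.

*Step 4: the posterior spread.* We show that, for an absolute constant $C$,

$$E\big(\|\Lambda-\bar\Lambda\|_\infty\,\big|\,\mathcal X\big)\le C\{1+\bar\Lambda(1)\}\,Y(1)^{-1/2}. \tag{A.13}$$

For a bounded measurable function $u$ and real $b$, put

$$F(b)=\int\exp\Big(\int\eta\,dN-\int Ye^{\eta+bu}\Big)\,d\Pi_n(\eta).$$

By (A.10), $F$ is finite and $\Lambda(1)$ has a finite posterior exponential moment. So $F$ is differentiable at 0. The integrand is jointly log-concave in $(\eta,b)$, and hence $\log F$ is concave, by (R$_1$). Its tangent at 0 gives

$$E\Big[\exp\Big\{\int(1-e^u)Y\,d\Lambda\Big\}\,\Big|\,\mathcal X\Big]=\frac{F(1)}{F(0)}\le\exp\Big(-\int uY\,d\bar\Lambda\Big).$$

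Write $y=Y(1)$ and $\Gamma=\bar\Lambda(1)$, and regard $\Lambda$ and $\bar\Lambda$ as measures. For an interval $D$ and $|z|\le y/2$, take $u=1_D\log(1-z/Y)$. Since $-Y\log(1-z/Y)\le z+z^2/y$,

$$E\big(\exp[z\{\Lambda(D)-\bar\Lambda(D)\}]\,\big|\,\mathcal X\big)\le\exp\{z^2\bar\Lambda(D)/y\}.$$

For each $j\ge0$ with $2^j\le y$, divide $[0,1]$ into $2^j$ intervals of equal $\bar\Lambda$-measure. Take $z=2^{j/2-1}y^{1/2}$. The posterior expectation of the largest $|\Lambda(D)-\bar\Lambda(D)|$ over these intervals is at most

$$z^{-1}\log2^{j+1}+z\Gamma2^{-j}/y\le C(j+1+\Gamma)\,2^{-j/2}y^{-1/2}.$$

If $x$ is a point of the finest partition, then $[0,x]$ is a union of at most one interval from each level. Between such points, monotonicity of $\Lambda$ and $\bar\Lambda$ adds at most $2\Gamma/y$. Summing over $j$ proves (A.13).

*Step 5: proof of (b) and (c).* Suppose $\|\bar\Lambda-\Lambda_0\|_\infty\le Rn^{-1/2}$. Then $\bar\Lambda(1)$ is bounded. By (A.13) and Markov's inequality, the posterior gives mass at least $\frac12$ to $\{\|\Lambda-\Lambda_0\|_\infty\le R'n^{-1/2}\}$, for a constant $R'$. By (a), this has probability tending to 0, which proves (b).

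Also by (A.13), $\hat r\le C\beta^{-1}\{1+\bar\Lambda(1)\}n^{-1/2}$. If the band $\bar\Lambda\pm A\hat r$ contains $\Lambda_0$, it follows that

$$\|\bar\Lambda-\Lambda_0\|_\infty\le Cn^{-1/2}\big\{1+\Lambda_0(1)+\|\bar\Lambda-\Lambda_0\|_\infty\big\}.$$

For large $n$ this forces $\|\bar\Lambda-\Lambda_0\|_\infty\le C'n^{-1/2}$, and so (c) follows from (b). ∎

## REFERENCES

AGAPIOU, S., DASHTI, M. AND HELIN, T. (2021). Rates of contraction of posterior distributions based on $p$-exponential priors. *Bernoulli* **27**, 1616–1642.

AGAPIOU, S. AND WANG, S. (2024). Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli* **30**, 878–910.

BIRMAN, M.S. AND SOLOMJAK, M.Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR Sbornik* **2**, 295–317.

BOGACHEV, V.I. (1998). *Gaussian Measures.* American Mathematical Society, Providence.

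BORELL, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* **12**, 239–252.

CASTILLO, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electron. J. Statist.* **2**, 1281–1299.

CASTILLO, I. AND VAN DER PAS, S. (2021). Multiscale Bayesian survival analysis. *Ann. Statist.* **49**, 3559–3582.

CHERNOZHUKOV, V., FERNÁNDEZ-VAL, I. AND GALICHON, A. (2009). Improving point and interval estimators of monotone functions by rearrangement. *Biometrika* **96**, 559–575.

DEVORE, R.A. (1977). Monotone approximation by splines. *SIAM J. Math. Anal.* **8**, 891–905.

GHOSAL, S., GHOSH, J.K. AND VAN DER VAART, A.W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28**, 500–531.

GRENANDER, U. (1956). On the theory of mortality measurement, Part II. *Skand. Akt.* **39**, 125–153.

HALL, P., HUANG, L.-S., GIFFORD, J.A. AND GIJBELS, I. (2001). Nonparametric estimation of hazard rate under the constraint of monotonicity. *J. Comput. Graph. Statist.* **10**, 592–614.

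JENSEN, A.K. (2026). Positive, monotone, and convex Gaussian process regression with Laplacian eigenfunctions. arXiv:2610.27177.

LIN, L. AND DUNSON, D.B. (2014). Bayesian monotone regression using Gaussian process projection. *Biometrika* **101**, 303–317.

LÓPEZ-LOPERA, A.F., BACHOC, F., DURRANDE, N. AND ROUSTANT, O. (2018). Finite-dimensional Gaussian approximation with linear inequality constraints. *SIAM/ASA J. Uncertain. Quantif.* **6**, 1224–1255.

MAATOUK, H. AND BAY, X. (2017). Gaussian process emulators for computer experiments with inequality constraints. *Math. Geosci.* **49**, 557–582.

NEELON, B. AND DUNSON, D.B. (2004). Bayesian isotonic regression and trend analysis. *Biometrics* **60**, 398–406.

RIIHIMÄKI, J. AND VEHTARI, A. (2010). Gaussian processes with monotonicity information. *Proc. Mach. Learn. Res.* **9**, 645–652.

VAN DER VAART, A.W. AND VAN ZANTEN, J.H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.* **36**, 1435–1463.

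VILLALOBOS, M. AND WAHBA, G. (1987). Inequality-constrained multivariate smoothing splines with application to the estimation of posterior probabilities. *J. Amer. Statist. Assoc.* **82**, 239–248.

WAHBA, G. (1978). Improper priors, spline smoothing and the problem of guarding against model errors in regression. *J. Roy. Statist. Soc. Ser. B* **40**, 364–372.

ZHOU, S., RAY, P., PATI, D. AND BHATTACHARYA, A. (2024). A mass-shifting phenomenon of truncated multivariate normal priors. *J. Amer. Statist. Assoc.* **119**, 582–596.
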